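# A SHORT PROOF OF GOLDENSHLUGER'S ORACLE INEQUALITY FOR AGGREGATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the $\mathbb L_p$-risk oracle inequality for the aggregation procedure of Goldenshluger (2009), with the same rule, hypotheses and constants. The approximation error of the best candidate is treated as part of the noise. The rule then selects a candidate that fits the data whenever one exists, and two candidates that fit are close. The same observation handles the rule for unknown noise level. It also identifies the $\mathbb L_2$-rule with least squares, which reduces its remainder term by a factor of four. The accompanying lower bound is proved without Fano's inequality.

*Key words and phrases.* Aggregation, minimum distance estimator, optimal recovery, oracle inequality, white noise model.

**1. Introduction.** This note concerns the choice of one estimator among finitely many. Suppose that we observe

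$$Y_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D_0=[0,1]^d, \tag{1}$$

where $W$ is the standard Wiener process and $\varepsilon\in(0,1)$. Let $p\in[1,\infty]$ and $f\in\mathbb L_p(\mathcal D_0)$. The candidates are $N\ge2$ distinct fixed functions $f_i\in\mathbb L_p(\mathcal D_0)$, $i\in I_N=\{1,\dots,N\}$. One seeks a data-driven choice $\hat f$ among them whose risk $\mathcal R_p[\hat f;f]=\mathbb E_f\|\hat f-f\|_p$ is comparable to $\min_i\|f-f_i\|_p$.

For densities under the $\mathbb L_1$-loss, this is achieved by the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001). Mahalanabis and Štefankovič (2008) give a very short analysis of a variant of that method. Goldenshluger (2009), cited below as [G], built on an idea of Nemirovski (1985) to treat every $p$ in model (1). His criterion subtracts a separate noise correction for each linear functional, so it is not a distance. The basic oracle inequality for this rule is Theorem 1 of [G]. Other general selection rules are studied by Lepski (2018), Baraud (2021) and Juditsky and Nemirovski (2021). For the rule of [G], the original proof is the only one we know.

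That proof follows the minimum distance pattern. It bounds the distance between the selected and the best candidates by the sum of their two criterion values, and then estimates those values. For this purpose the corrections must be subtracted and restored, and the normalization undone.

Our argument asks only on which side of the oracle risk the criterion lies. This is a system of linear inequalities in the candidate, and subtracting two of them proves the theorem. The underlying principle, that two elements consistent with the same inexact data are close, is classical in optimal recovery [Micchelli and Rivlin (1977), Traub and Woźniakowski (1980)]. Comparison of discrepancies with a threshold is also used in algorithms for hypothesis selection; see Aamand et al. (2026).

The original proof of Theorem 1 is already elementary, and our gain consists in removing steps from it. We retain Hölder's inequality and the use of a norming functional for the difference of two candidates. When there is no correction and all functionals have norm one, our proof is essentially the classical minimum distance argument.

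We also prove the three other theorems in Section 3 of [G], two of them with better constants. Section 2 recalls the procedure. Section 3 states the results, numbered as in [G], and compares the arguments. Section 4 contains the proofs, which use no result of [G].

**2. Aggregation scheme.** The definitions in this section are those of [G]. We write $\langle\psi,g\rangle=\int\psi g$ and $1/p+1/q=1$.

2.1. *Construction.* Let $\Psi$ be a finite set of nonzero *probe functions* in $\mathbb L_2\cap\mathbb L_q$. Put $\hat\ell(\psi)=\int\psi(t)Y_\varepsilon(dt)$, $Z(\psi)=\int\psi(t)W(dt)$ and

$$\Delta_i(\psi):=\hat\ell(\psi)-\langle\psi,f_i\rangle=\langle\psi,f-f_i\rangle+\varepsilon Z(\psi). \tag{2}$$

Given $\delta\in(0,1)$, let $\varkappa$ be the smallest positive number such that

$$\mathbb P\Big\{\max_{\psi\in\Psi}\frac{|Z(\psi)|}{\|\psi\|_2}\ge\varkappa\Big\}\le\delta. \tag{3}$$

The selection rule is

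$$\hat M_i:=\max_{\psi\in\Psi}\frac{|\Delta_i(\psi)|-\varepsilon\varkappa\|\psi\|_2}{\|\psi\|_q},\qquad \hat i:=\arg\min_{i\in I_N}\hat M_i,\qquad \hat f:=f_{\hat i}. \tag{4}$$

Here and below, ties are broken in any measurable way.

2.2. *The set of probe functions.* The probes must nearly reproduce the distances between candidates.

DEFINITION 1. Let $\gamma\ge0$. The set $\Psi=\{\psi_{ij}: i,j\in I_N,\ i\ne j\}$ is *$(\gamma,p)$-good* if

$$\big|\langle\psi_{ij},f_i-f_j\rangle-\|f_i-f_j\|_p\big|\le\gamma\qquad\text{for all } i\ne j. \tag{5}$$

EXAMPLE 1. For $p<\infty$ and $g=f_i-f_j$, take $\psi_{ij}=|g|^{p-1}\operatorname{sign}(g)/\|g\|_p^{p-1}$, provided it lies in $\mathbb L_2$. Then (5) holds with $\gamma=0$, and $\|\psi_{ij}\|_q=1$. The leading constant in Theorem 1 below is then 3.

**3. Main results.** Fix $i_*\in\arg\min_i\|f-f_i\|_p$, and let $\Psi^*=\{\psi_{i_*i}: i\ne i_*\}$.

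3.1. *Oracle inequality.* The main theorem of [G] reads as follows.

THEOREM 1. *Let $p\in[1,\infty]$ and $\delta\in(0,1)$, and let $\Psi$ be $(\gamma,p)$-good. The estimator (4) satisfies*

$$\begin{aligned}\mathcal R_p[\hat f;f]\le{}&\Big(2\max_{\psi\in\Psi^*}\|\psi\|_q+1\Big)\min_{i\in I_N}\|f-f_i\|_p\\&+2\varkappa\varepsilon\max_{\psi\in\Psi^*}\|\psi\|_2+\gamma+\Big[\|f\|_p+\max_{i\in I_N}\|f_i\|_p\Big]\delta.\end{aligned} \tag{6}$$

REMARK 1. The five-step chain (48) of [G] is replaced by the single line (10) below, in which no criterion value occurs. This also avoids a sign difficulty. Step (b) of that chain enlarges the factor multiplying $\hat M_{i_*}+\hat M_{\hat i}$, although this sum can be negative, for instance when $f=f_{i_*}$. The slip is harmless, since the enlargement can be postponed to the end of the chain.

REMARK 2. The proof uses the distribution of the noise only through (3). It therefore applies to the normal means model, with $p$-norms on $\mathbb R^n$ and with the standard deviation of $Z(\psi)$ in place of $\|\psi\|_2$.

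3.2. *Lower bound.* For the three choices of probe functions in [G], the remainder in (6) for $p>2$ is governed by

$$Q_1(p)=\max_g\Big[\frac{\|g\|_{2p-2}}{\|g\|_p}\Big]^{p-1},\qquad Q_3(p)=\max_g\frac{\|g\|_p}{\|g\|_2},\qquad Q_4(\gamma)=\max_g\frac{\|S_g\|_2}{\|S_g\|_1}.$$

Here $g$ runs over the differences $f_{i_*}-f_i$, $i\ne i_*$, and $S_g=[\,|g|-\|g\|_\infty+\gamma\,]_+$. These factors cannot be avoided in general.

THEOREM 2. *Let $N\ge2$, $L>0$ and $\varepsilon\le L(N\ln N)^{-1/2}$. There is a family $\bar{\mathcal F}=\{\bar f_i,\ i\in I_N\}$ of functions bounded by $L$ such that, for every $p\in(2,\infty]$ and every selection rule $\check f$ with values in $\bar{\mathcal F}$,*

$$\max_{f\in\bar{\mathcal F}}\Big[\mathcal R_p[\check f;f]-\min_{i\in I_N}\|f-\bar f_i\|_p\Big]\ge(1-N^{-1/4})\,K_p\,\varepsilon\sqrt{\ln N}, \tag{7}$$

*where $K_p=Q_3(p)$ is computed for $\bar{\mathcal F}$. Moreover, $K_p=Q_1(p)$ for $p<\infty$, and $K_\infty\ge Q_4(\gamma)$ for all $\gamma>0$, with equality if $\gamma\le L$.*

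REMARK 3. For $N>3$, the range considered in [G], the constant in (7) exceeds $0.29$; the proof there gives $1/(12\sqrt3)$. We use the construction of [G], in which the family depends on $\varepsilon$. The equality $K_\infty=Q_4(\gamma)$ is asserted there for all $\gamma>0$, but for this family it requires $\gamma\le L$. The inequality in Theorem 2 gives the lower bound with $Q_4(\gamma)$ for every $\gamma$.

We replace Fano's inequality by the pigeonhole principle and the Cauchy–Schwarz inequality. Moment arguments of this kind are known; see Tsybakov (2009), Chapter 2, and Venkataramanan and Johnson (2018).

3.3. *Modified aggregation procedure.* For unknown $\varepsilon$, [G] proposes the estimator $\tilde f=f_{\tilde i}$, where $\tilde i$ minimizes

$$\tilde M_i:=\max_{\psi\in\Psi}\frac{|\Delta_i(\psi)|}{\|\psi\|_q}.$$

THEOREM 3. *Under the hypotheses of Theorem 1, the estimator $\tilde f$ satisfies (6) with $\max_{\psi\in\Psi^*}\|\psi\|_2$ replaced by*

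$$\max_{\psi\in\Psi^*}\|\psi\|_q\ \max_{\psi\in\Psi}\frac{\|\psi\|_2}{\|\psi\|_q}.$$

3.4. *$\mathbb L_2$-risk oracle inequality.* Let $p=2$ and $\psi_{ij}=(f_i-f_j)/\|f_i-f_j\|_2$. The third rule of [G] is $\bar f=f_{\bar i}$, where $\bar i$ minimizes

$$\bar M_i:=\max_{j\ne i}\Big\{\big\langle\psi_{ij},\tfrac12(f_i+f_j)\big\rangle-\hat\ell(\psi_{ij})\Big\}. \tag{8}$$

THEOREM 4. *The index $\bar i$ minimizes the least squares criterion $T_i:=\|f_i\|_2^2-2\hat\ell(f_i)$, and*

$$\mathcal R_2[\bar f;f]\le\min_{i\in I_N}\|f-f_i\|_2+2\varepsilon\sqrt{2\ln N}. \tag{9}$$

REMARK 4. The remainder in [G] is $8\varepsilon\sqrt{2\ln N}$. Once the rule is identified, (9) follows from the standard analysis of least squares. In density estimation, Baraud (2021) makes the related observation that his pairwise test for the $\mathbb L_2$-loss compares $\mathbb L_2$-contrasts.

**4. Proofs.**

4.1. *Proof of Theorem 1.* Put

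$$r=\|f-f_{i_*}\|_p,\qquad w(\psi)=r\|\psi\|_q+\varepsilon\varkappa\|\psi\|_2.$$

Say that $f_i$ *fits* if $|\Delta_i(\psi)|\le w(\psi)$ for all $\psi\in\Psi$. By (4) this is equivalent to $\hat M_i\le r$, so $\hat f$ fits whenever some candidate does.

By (2), (3) and Hölder's inequality, $f_{i_*}$ fits with probability at least $1-\delta$. In that case $\hat f$ fits too. Then either $\hat i=i_*$, or (5) with $\psi=\psi_{i_*\hat i}\in\Psi^*$ gives

$$\|f_{i_*}-\hat f\|_p-\gamma\le\langle\psi,f_{i_*}-\hat f\rangle=\Delta_{\hat i}(\psi)-\Delta_{i_*}(\psi)\le2w(\psi). \tag{10}$$

Hence $\|\hat f-f\|_p\le r+\gamma+2\max_{\Psi^*}w$ with probability at least $1-\delta$. The loss never exceeds $\|f\|_p+\max_i\|f_i\|_p$, so taking expectations yields (6). $\square$

4.2. *Proof of Theorem 2.* Let $h=\varepsilon^2\ln N/(2L^2)$, so that $h\le1/(2N)$. Choose disjoint sets $B_1,\dots,B_N\subset\mathcal D_0$ of measure $h$, and put $\bar f_i=L1_{B_i}$.

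A difference $g$ of two distinct members has $|g|=L$ on a set of measure $2h$ and vanishes elsewhere. Therefore $K_p=(2h)^{1/p-1/2}$, which also equals $Q_1(p)$ for $p<\infty$, and

$$\|g\|_p=K_p\|g\|_2=K_p\,\varepsilon\sqrt{\ln N}. \tag{11}$$

Further, $\|S_g\|_2^2\le\gamma\|S_g\|_1$ and $\|S_g\|_1\ge2h\gamma$, with equality in both when $\gamma\le L$. This proves the assertions about $Q_4$.

Let $\mathbb P_i$ and $\mathbb P_0$ be the laws of the observation under $f=\bar f_i$ and $f=0$. By the Cameron–Martin formula, $d\mathbb P_i/d\mathbb P_0=\exp(a\xi_i-a^2/2)$, where $\xi_i$ is standard normal under $\mathbb P_0$ and $a^2=\|\bar f_i\|_2^2/\varepsilon^2=\frac12\ln N$. The second moment of this ratio under $\mathbb P_0$ is $e^{a^2}=N^{1/2}$.

The $N$ events $E_i=\{\check f=\bar f_i\}$ are disjoint, so $\mathbb P_0(E_i)\le1/N$ for some $i$. For this $i$, the Cauchy–Schwarz inequality gives

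$$\mathbb P_i(E_i)\le\big[N^{1/2}\,\mathbb P_0(E_i)\big]^{1/2}\le N^{-1/4}.$$

When $f=\bar f_i$, the minimum in (7) is zero and the loss outside $E_i$ equals (11). This proves (7). $\square$

4.3. *Proof of Theorem 3.* In Section 4.1 replace $w$ by

$$\tilde w(\psi)=s\|\psi\|_q,\qquad s=r+\varepsilon\varkappa\max_{\phi\in\Psi}\frac{\|\phi\|_2}{\|\phi\|_q}.$$

Now $f_i$ fits if and only if $\tilde M_i\le s$, so $\tilde f$ fits whenever some candidate does. Since $\tilde w\ge w$ on $\Psi$, the candidate $f_{i_*}$ still fits with probability at least $1-\delta$. On that event, (10) with $\tilde f$ and $\tilde w$ gives $\|\tilde f-f\|_p\le r+\gamma+2s\max_{\Psi^*}\|\psi\|_q$. Take expectations as before. $\square$

4.4. *Proof of Theorem 4.* Expanding (8), we find

$$\bar M_i=\max_{j\ne i}\frac{T_i-T_j}{2\|f_i-f_j\|_2}.$$

Thus $\bar M_i\le0$ if and only if $i$ minimizes $T$. Some index has this property, and hence so does $\bar i$.

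Put $D=\|\bar f-f\|_2$, $r=\|f_{i_*}-f\|_2$ and $\zeta=\max_{j\ne i_*}[Z(\psi_{ji_*})]_+$. Since $T_i=\|f_i-f\|_2^2-\|f\|_2^2-2\varepsilon Z(f_i)$, the inequality $T_{\bar i}\le T_{i_*}$ gives

$$D^2-r^2\le2\varepsilon\big[Z(f_{\bar i})-Z(f_{i_*})\big]\le2\varepsilon\zeta\,\|f_{\bar i}-f_{i_*}\|_2\le2\varepsilon\zeta\,(D+r).$$

Therefore $D\le r+2\varepsilon\zeta$. Each $Z(\psi_{ji_*})$ is standard normal, so for $t>0$ Jensen's inequality yields

$$e^{t\mathbb E\zeta}\le1+(N-1)e^{t^2/2}\le Ne^{t^2/2}.$$

With $t=\sqrt{2\ln N}$ we obtain $\mathbb E\zeta\le\sqrt{2\ln N}$, and (9) follows. $\square$
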